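# Perfect readout from sequential quantum measurements: an exact criterion and a polynomial-time test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional quantum system interacts in the same way with a sequence of finite-dimensional probes, possibly with loss. We determine when two initial states can be told apart with vanishing error from the probes alone. The probes may be converted into a classical measurement record or kept for an arbitrary collective measurement. The answer is a linear condition on two copies of the dynamics, and for rational data it can be decided in time polynomial in the size of the matrices. Either the optimal error decays exponentially, or it stays forever above a positive floor that the algorithm computes. For an irreducible mean channel, the condition is equivalent to the vanishing of a normalized Rényi-2 overlap.

For classical records, we show that perfect readout is always carried by a finite label that is nondemolition up to outcome-dependent relabeling. If each Kraus operator has its spectrum in an open half-plane bounded by a line through the origin, the label can be replaced by distinguishable invariant sectors. This proves the information-loss conjectures of Lema et al. under that condition. Without it they fail.

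## 1 Introduction

A quantum system is read through the signal it emits. If the measurement does not disturb the quantity being read, a longer signal gives a better answer, and the error tends to zero. Under precession, decay or noncommuting measurements, the information about the initial state may instead level off below the amount that was stored.

Lema, Bou-Comas, Acharya, Oganesyan and Sengupta [1] found such plateaus in two models of a weakly measured qubit. They noted that they had no rigorous or computable way to establish the loss, and made two conjectures:

1. Perfect recovery requires a reducible Kraus algebra with two distinguishable invariant sectors.
2. In their setting, a finite correlation length $\xi$ of the mean channel forces a loss.

The question is difficult because finite records bound the plateau only from below. A proof of loss has to control the entire future of the signal.

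Here we decide whether information is lost for every time-homogeneous scheme with a finite-dimensional system and finite-dimensional probes. We assume neither efficient detection, nor invertible Kraus operators, nor ergodicity. We also allow the observer to keep the probes coherent and measure them jointly. The test can therefore tell a loss caused by the detector from a loss that no detector can repair.

The criterion (Theorem 1) is easiest to state for a classical record. Identify two states when they predict the same future. Then two initial states are perfectly readable exactly when a single inner product makes their conditional states orthogonal after every finite record. For quantum outputs, an operator product on the probes takes the place of conditioning. In both cases the criterion can be checked in polynomial time for rational data (Theorem 5).

### 1.1 Prior Work

The closest result is classical. Chen and Kiefer [2] decide in polynomial time whether two hidden Markov models have total variation distance one, and Kiefer and Sistla [3] construct tests that distinguish such models. The method of [2] extracts equivalent sub-distributions of hidden states from the two hypotheses. It does not carry over to quantum trajectories, since two different pure conditional states have no common part. Theorem 5 contains their decidability result and extends it to quantum memories and quantum outputs.

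Nearby problems are undecidable. One cannot decide whether the distance between two hidden Markov models exceeds a given threshold [4], or whether a quantum measurement has an outcome sequence that never occurs [5]. Equality of output laws, in contrast, is a standard linear-algebra test [6].

Repeated nondemolition measurements select a pointer state [7]. Benoist, Greggio and Pellegrini [8] proved exponentially fast selection of a sector for arbitrary instruments. Thus different sectors are known to suffice for perfect readout from a record. We also determine what can be read within one sector.

Our quantum outputs are finitely correlated states [9] with a prescribed boundary state. Polynomial-time fidelity bounds for matrix product density operators of finite length are given in [10]. We know of no earlier exact test for orthogonality at infinite length.

Three ideas are borrowed. The classical form of our main argument is the merging of opinions of Blackwell and Dubins [11]. The use of submultiplicativity to obtain an exponential rate follows [12]. Invariant finite unions of subspaces were used for weighted automata by Bell and Smertnig [13].

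### 1.2 Organization of the paper

Section 2 defines the outputs and their two-copy dynamics. Section 3 gives the criterion. Section 4 describes the mechanism of perfect readout for classical records and settles the conjectures of [1]. Section 5 gives the algorithm. The proofs are in the appendices.

## 2 Definitions and models

### 2.1 Records and quantum outputs

The system has dimension $d$, and each probe has a basis indexed by a finite set $O$. One step is a quantum channel from the system to a fresh probe and the system,

$$\Phi(\tau)=\sum_{a,b\in O}|a\rangle\langle b|\otimes\mathcal E_{ab}(\tau).$$

It need not be an isometry, so loss is included. The observer receives the probes but not the system. For words $u,v\in O^T$ put $\mathcal E_{uv}=\mathcal E_{u_Tv_T}\circ\cdots\circ\mathcal E_{u_1v_1}$. The state of the first $T$ probes is

$$\tau_T=\sum_{u,v\in O^T}\operatorname{Tr}[\mathcal E_{uv}(\tau)]\,|u\rangle\langle v|.$$

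The output is a *record* if $\mathcal E_{ab}=\delta_{ab}\mathcal E_a$. Then $\{\mathcal E_a\}$ is an instrument, and $\tau_T$ is the law of the outcomes $A_{1:T}$. We write $\mathcal E_w$ for $\mathcal E_{ww}$.

The *mean channel* is $\mathcal E=\sum_a\mathcal E_{aa}$, and its fixed states are called *stationary*. As in [1], $\xi<\infty$ means that $1$ is a simple eigenvalue of $\mathcal E$ and the only eigenvalue of modulus one.

### 2.2 Weak measurement models

Let $X,Y,Z$ be the Pauli matrices. For $y=\pm1$ and a strength $0<|x|<\infty$, put

$$M^Z_y=\sqrt{(1+y\tanh x\,Z)/2},$$

and likewise for $X$ and $Y$. Model I of [1] has the six Kraus operators $M^X_y/\sqrt3$, $M^Y_y/\sqrt3$, $M^Z_y/\sqrt3$. Model II has the two Kraus operators $M^Z_ye^{-i\phi X/2}$.

### 2.3 Mutual information

A fair bit $S$ selects the initial state $\rho$ or $\sigma$. Let $I_T$ be the largest mutual information, in bits, between $S$ and the outcome of a measurement on the first $T$ probes. For a record, $I_T=I(S,A_{1:T})$. The optimal error and the fidelity are

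$$p_T=\tfrac12-\tfrac14\|\rho_T-\sigma_T\|_1,\qquad F_T=\|\rho_T^{1/2}\sigma_T^{1/2}\|_1 .$$

Both are nonincreasing in $T$. Let $h_2$ be the binary entropy. Fano's inequality, the bound $h_2(p)\ge2\min(p,1-p)$, and the inequalities of [14] give

$$1-h_2(p_T)\le I_T\le1-2p_T,\qquad \tfrac14F_T^2\le p_T\le\tfrac12F_T. \tag{1}$$

We call $(\rho,\sigma)$ *perfectly readable* if $I_T\to1$. By (1), this is equivalent to $p_T\to0$ and to $F_T\to0$.

### 2.4 Two copies of the output

For any $d\times d$ matrix $\tau$, let $[\tau]$ be its output sequence $(\tau_T)_{T\ge0}$. These sequences form a complex vector space $\mathcal V$ of dimension $r\le d^2$. We write $f_T$ for the terms of $f\in\mathcal V$, so $[\tau]_0=\operatorname{Tr}\tau$.

Define $D_{ab}[\tau]=[\mathcal E_{ab}\tau]$, and $D_{uv}$ likewise. This is well defined because

$$(D_{ab}f)_T=\langle a|f_{T+1}|b\rangle,$$

where the bra and ket act on the first probe. A subspace of $\mathcal V$ is *invariant* if every $D_{ab}$ preserves it.

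Fix a basis of $\mathcal V$. For a subspace $R$, let $\operatorname{Mat}(R)$ be the span of the matrices $|f\rangle\langle g|$ with $f,g\in R$. We abbreviate $|[\rho]\rangle\langle[\sigma]|$ to $|\rho\rangle\langle\sigma|$. On $\operatorname{Mat}(\mathcal V)$ define the linear maps

$$B_T(|f\rangle\langle g|)=f_Tg_T^\dagger,\qquad \Psi_{uv}(Q)=\sum_{w}D_{uw}QD_{vw}^\dagger,\qquad \mathcal T=\sum_{a\in O}\Psi_{aa},$$

where $w$ runs over words of the same length as $u$ and $v$. Thus $B_T$ is a positive map with values in the operators on $T$ probes. The map $\Psi_{uv}$ is the composition of its one-letter factors. Multiplying out block matrices gives, for $u,v\in O^n$,

$$\langle u|B_{n+T}(Q)|v\rangle=B_T(\Psi_{uv}Q). \tag{2}$$

The *pair space* of $(\rho,\sigma)$ is

$$\mathcal U=\operatorname{span}\{\Psi_{uv}(|\rho\rangle\langle\sigma|):u,v\in O^n,\ n\ge0\}.$$

Words of length less than $r^2$ suffice, since the span grows strictly with the length until it stabilizes. For a record, $\mathcal U$ is spanned by the pairs $|\mathcal E_w\rho\rangle\langle\mathcal E_w\sigma|$ of unnormalized conditional states.

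We regard sesquilinear forms on $\mathcal V$ as linear functionals $\chi$ on $\operatorname{Mat}(\mathcal V)$. Such a form is an *inner product* if $\chi(|f\rangle\langle f|)>0$ for all $f\ne0$.

### 2.5 Sectors

Let $e$ be the Cesàro limit of the powers of $\sum_aD_{aa}$.

**Lemma 1.** *The extreme stationary states have only finitely many distinct outputs $\omega_1,\dots,\omega_m$, and these form a basis of $e\mathcal V$. The invariant subspace $R_j$ generated by $\omega_j$ has no nonzero proper invariant subspace, and $ef=f_0\,\omega_j$ for $f\in R_j$.*

The proof is in Appendix A. For records, the $\omega_j$ correspond to the sectors of [8].

By Lemma 1, $\mathcal T$ is an irreducible completely positive map on $\operatorname{Mat}(R_j)$, so the Perron–Frobenius theorem of [15] applies. The spectral radius $\lambda_j>0$ of this restriction is a simple eigenvalue. It has a right eigenvector $W_j$ and a left eigenvector $\chi_j$, both positive definite on $R_j$. Normalize them by $B_0(W_j)=\chi_j(W_j)=1$. Then

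$$\frac1n\sum_{s<n}\lambda_j^{-s}\,\mathcal T^s(Q)\longrightarrow\chi_j(Q)\,W_j\qquad\text{for }Q\in\operatorname{Mat}(R_j). \tag{3}$$

The matrices $W_1,\dots,W_m$ do not depend on $\rho$ and $\sigma$.

## 3 Information Content of the Output - The Exact Criterion

### 3.1 When the plateau is one bit

**Theorem 1.** *For every channel $\Phi$ as in Section 2.1 and all states $\rho,\sigma$, the following are equivalent.*

*(a) The pair $(\rho,\sigma)$ is perfectly readable.*

*(b) There are $C,c>0$ such that $p_T\le Ce^{-cT}$ for all $T$.*

*(c) Some inner product on $\mathcal V$ vanishes on $\mathcal U$.*

*(d) None of $W_1,\dots,W_m$ belongs to $\mathcal U$.*

The proof is in Appendix B. Both alternatives have a finite certificate: an inner product certifies perfect readout, and a linear relation $W_j\in\mathcal U$ certifies loss.

For records the idea is as follows. If the two laws are not mutually singular, then with positive probability their predictions merge [11]. The normalized conditional states then have a common limit point $f\in\mathcal V$, so $|f\rangle\langle f|\in\mathcal U$. No inner product can vanish on this matrix.

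For quantum outputs there is no trajectory to follow. We work instead with the product $\rho_T\sigma_T$ in the Schatten quasi-norm of order $1/2$, and with the support projections of the infinite outputs.

When the output is tomographically complete, the criterion has a direct meaning.

**Corollary.** *If $r=d^2$, then $(\rho,\sigma)$ is perfectly readable if and only if the two joint states of system and probes are orthogonal after $d^4$ steps.*

*Proof.* Necessity is data processing. Conversely, let $\Omega^\rho_T$ and $\Omega^\sigma_T$ be the joint states. Data processing makes them orthogonal at every $T\le d^4$. Identify $\mathcal V$ with the $d\times d$ matrices, and let $\chi$ be the Hilbert–Schmidt inner product. For $u,v\in O^T$ with $T\le d^4$,

$$\chi(\Psi_{uv}|\rho\rangle\langle\sigma|)=\operatorname{Tr}\langle u|\Omega^\rho_T\Omega^\sigma_T|v\rangle=0.$$

So (c) holds. ∎

### 3.2 Two replicas suffice

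Rényi-2 overlaps are easy to compute with transfer matrices, and are often used as substitutes for the fidelity. The linear cross entropy of monitored circuits is an example [16]. In general they weight the outputs differently from the fidelity. For an irreducible system, the substitution is nevertheless exact as a test of perfect readout.

**Theorem 2.** *Suppose that $\mathcal E$ has a unique stationary state $\pi$, and that $\pi$ has full rank. Then $(\rho,\sigma)$ is perfectly readable if and only if*

$$\frac{\operatorname{Tr}[\rho_T\sigma_T]}{\operatorname{Tr}[\pi_T^2]}\longrightarrow0 .$$

The proof is in Appendix C. Some hypothesis is needed. Suppose one sector emits a constant symbol and another emits fair coin flips. If $\rho=\sigma$ lies in the second sector, the ratio tends to zero for every full-rank stationary $\pi$.

## 4 Information Content of the Measurement Record - Labels and Sectors

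In this section the output is a record. The proofs are in Appendix D.

### 4.1 Readable labels

Let $\mathcal O$ be the real span of the effects $\mathcal E_w^*(1)$ of finite records. A *readable label* is a finite POVM $(G_\ell)_{\ell\in\mathcal L}$ with all $G_\ell\in\mathcal O$, together with a map $\delta:O\times\mathcal L\to\mathcal L$, such that

$$G_\ell=\sum_{(a,\ell'):\ \delta(a,\ell')=\ell}\mathcal E_a^*(G_{\ell'}). \tag{4}$$

In words, one may postpone measuring the label by one step and then correct the result using the outcome of that step. The case $\delta(a,\ell)=\ell$ is the usual nondemolition condition. The label *separates* $\rho$ and $\sigma$ if $\operatorname{Tr}[\rho G_\ell]\operatorname{Tr}[\sigma G_\ell]=0$ for every $\ell$.

**Theorem 3.** *For every instrument, a pair is perfectly readable from the record if and only if some readable label separates it. Moreover, one readable label with at most $2^{d^4}$ values separates all perfectly readable pairs.*

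### 4.2 Weak measurements and invariant sectors

An instrument satisfies the *half-plane condition* if each $\mathcal E_a$ has a Kraus decomposition with the following property. Every Kraus operator has its spectrum in some open half-plane bounded by a line through $0$. The half-plane may depend on the operator.

The condition holds for positive definite Kraus operators. It also holds whenever $K=c(1+A)$ with $c\ne0$ and $\|A\|<1$, so it covers weak measurements in every dimension. It is preserved by classical noise on the outcomes.

Let $\mathcal H_\rho$ be the smallest subspace that contains the support of $\rho$ and is invariant under all Kraus operators.

**Theorem 4.** *Under the half-plane condition, the following are equivalent.*

*(i) The pair $(\rho,\sigma)$ is perfectly readable from the record.*

*(ii) Every state on $\mathcal H_\rho$ forms a perfectly readable pair with every state on $\mathcal H_\sigma$.*

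*(iii) No stationary state on $\mathcal H_\rho$ has the same record law as a stationary state on $\mathcal H_\sigma$.*

*When these hold, $\mathcal H_\rho$ and $\mathcal H_\sigma$ are orthogonal, the Kraus algebra is reducible, and $\xi=\infty$.*

Thus both conjectures of [1] hold under the half-plane condition.

### 4.3 Application to Models I and II

The Kraus operators of Model I are positive definite and have no common eigenvector. Hence no pair is perfectly readable.

In Model II, each Kraus operator $K_y$ has positive determinant and real trace $\cos(\phi/2)\operatorname{Tr}M^Z_y$. The half-plane condition therefore holds if $\cos(\phi/2)\ne0$. A common eigenvector of $K_\pm$ would be an eigenvector of $K_+K_-^{-1}$, hence of $Z$. This is impossible if $\sin(\phi/2)\ne0$. So no pair is perfectly readable when $\phi\notin\pi\mathbb Z$. Both conclusions also hold with noisy outcomes.

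At $\phi=\pi$, the Kraus operators of Model II still generate the full matrix algebra. However, the two eigenprojectors of $Z$ form a readable label with $\delta(y,\ell)=\ell\oplus1$. The states $|\!\uparrow\rangle$ and $|\!\downarrow\rangle$ are perfectly readable, so the first conjecture fails. Here $K_y$ has two nonzero eigenvalues of opposite sign. Thus "open" cannot be replaced by "closed" in Theorem 4, even for invertible Kraus operators.

Finite $\xi$ does not force a loss for general instruments either. Take the outcomes $(s,y)$, with $s\in\{0,1\}$, and

$$K_{s,y}=X^sM^Z_y/\sqrt2 .$$

The mean channel has eigenvalues $1,\operatorname{sech}x,0,0$, so $\xi<\infty$. The same two projectors form a readable label, now with $\delta((s,y),\ell)=\ell\oplus s$. A classical chain with this kind of parity tracking is Example 2 of [2].

Finally, the losses in Models I and II are due to the detector. If the probes are kept coherent, then $\mathcal E_{ab}(\tau)=K_a\tau K_b^\dagger$. For orthogonal pure states $\psi,\psi'$, Uhlmann's theorem gives $F_T=\|\mathcal E^T(|\psi\rangle\langle\psi'|)\|_1$, which tends to zero when $\xi<\infty$.

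## 5 Deciding initial state recovery

We return to arbitrary outputs, classical or quantum.

**Theorem 5.** *Suppose that the maps $\mathcal E_{ab}$ and the states $\rho,\sigma$ are given as matrices with entries in $\mathbb Q(i)$, of total bit length $n$. A deterministic algorithm decides in time polynomial in $n$ whether $(\rho,\sigma)$ is perfectly readable. If it is not, the algorithm returns a rational $\varepsilon\ge2^{-\operatorname{poly}(n)}$ such that*

$$p_T\ge\varepsilon\quad\text{and}\quad I_T\le1-2\varepsilon\qquad\text{for all }T.$$

The algorithm tests condition (d) of Theorem 1; see Appendix E. Its cost is polynomial in the Hilbert-space dimension, not in the number of qubits.

Two different sources can be compared by taking the direct sum of their systems. Theorem 5 therefore decides asymptotic orthogonality for any two outputs of the form in Section 2.1 with rational data and the same probe space.

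## 6 Conclusion

For finite-dimensional, time-homogeneous schemes, perfect readout is a linear property of two copies of the dynamics. This holds for a fixed detector and for the best collective measurement. For records, the mechanism is always a finite label that the outcomes allow one to trace backward in time. Under the half-plane condition, it reduces to the invariant sectors proposed in [1].

We have not computed the height of a plateau below one bit. By [4], no algorithm can in general compare the limiting error with an arbitrary rational threshold. We also give no effective bound on the rate in Theorem 1(b). Continuous-time outputs and feedback with unbounded memory lie outside our setting.

## Appendix A. Mean dynamics and sectors

Let $\mathcal E_\infty$ be the Cesàro limit of the powers of $\mathcal E$. It maps states to stationary states, and $e[\tau]=[\mathcal E_\infty\tau]$.

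Let $\pi$ be stationary, with support $\mathcal H_\pi$. A state $\tau$ on $\mathcal H_\pi$ satisfies $\tau\le C\pi$, so $\mathcal E\tau\le C\pi$. Hence the system marginal of $\Phi(\tau)$ is supported on $\mathcal H_\pi$. It follows that every $\mathcal E_{ab}$ preserves the operators on $\mathcal H_\pi$.

Now let $\pi$ be extreme. It is then the only stationary state on $\mathcal H_\pi$, since any other would be dominated by a multiple of $\pi$. Thus $\mathcal E_\infty\tau=(\operatorname{Tr}\tau)\pi$ for all operators $\tau$ on $\mathcal H_\pi$. Put $\omega=[\pi]$, and let $R$ be the invariant subspace it generates. We obtain $ef=f_0\omega$ on $R$.

If $0\ne f\in R$, then $(D_{uv}f)_0\ne0$ for some $u,v$, and $eD_{uv}f$ is a nonzero multiple of $\omega$. Invariant subspaces are preserved by $e$, so $f$ generates $R$.

Finally, for $u,v\in O^T$,

$$eD_{uv}\,\omega=\langle u|\omega_T|v\rangle\,\omega. \tag{5}$$

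Distinct outputs of extreme stationary states are therefore joint eigenvectors with distinct systems of eigenvalues. So they are linearly independent and finite in number. They span $e\mathcal V$, because every stationary state is a finite convex combination of extreme ones. This proves Lemma 1. ∎

## Appendix B. Proof of Theorem 1

### B.1 A quasi-norm

For a matrix $M$ put $N(M)=\operatorname{Tr}|M|^{1/2}$, and write $\|\cdot\|_p$ for the Schatten norms. We use the following standard facts [17].

- $N(M+M')\le N(M)+N(M')$ (Rotfel'd's inequality).
- $N(M\otimes M')=N(M)N(M')$, and $N(cM)=|c|^{1/2}N(M)$ for scalars $c$.
- $N(AMA')\le(\|A\|_\infty\|A'\|_\infty)^{1/2}N(M)$. In particular, taking a block does not increase $N$.
- $N(MM')\le(\|M\|_1\|M'\|_1)^{1/2}$ and $N(AMA')\le(\|A\|_2\|M\|_1\|A'\|_2)^{1/2}$ (Hölder's inequality).
- If $M\ge AA^\dagger$, then $N(M)\ge\|A\|_1$.

We also have

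$$F_T\le N(\rho_T\sigma_T)\le F_T^{1/2}. \tag{6}$$

The upper bound is Hölder's inequality for $\rho_T^{1/2}(\rho_T^{1/2}\sigma_T^{1/2})\sigma_T^{1/2}$. The lower bound is Araki's inequality [18] in the form $\operatorname{Tr}(A^{1/2}MA^{1/2})^{1/2}\le\operatorname{Tr}(AM^2A)^{1/4}$ for $A,M\ge0$.

For an output sequence put $\|f\|=\sup_T\|f_T\|_1$. The supremum is an increasing limit.

### B.2 (a) implies (c), and (c) implies (d)

Suppose that $W=\sum_sc_sQ_s$, where each $Q_s$ is of the form $\Psi_{uv}(|\rho\rangle\langle\sigma|)$ or is the adjoint of such a matrix. Suppose also that $W\ge|f\rangle\langle f|$.

By (2), $B_T(Q_s)$ is a block of $\rho_{T'}\sigma_{T'}$, or of its adjoint, for some $T'\ge T$. Hence, by (6),

$$\|f_T\|_1\le N(B_T(W))\le F_T^{1/2}\sum_s|c_s|^{1/2}.$$

With $F_\infty=\lim F_T$, this gives

$$\|f\|\le F_\infty^{1/2}\sum_s|c_s|^{1/2}. \tag{7}$$

Under (a), $F_\infty=0$. So $\mathcal U+\mathcal U^\dagger$ contains no nonzero positive semidefinite matrix. Separate its Hermitian part from the compact convex set of positive semidefinite matrices of trace one. The separating functional vanishes on that Hermitian part and is strictly positive on the convex set. Its complex-linear extension is the inner product in (c).

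An inner product is strictly positive on each $W_j$, so (c) implies (d).

### B.3 (d) implies (a)

**The infinite chain.** Call an operator *local* if it acts on finitely many probes. Let $\mathfrak A$ be the C\*-algebra generated by the local operators. Its dual $\mathfrak A^*$ consists of the sequences $f=(f_T)$ that are consistent under partial trace and have $\|f\|<\infty$. Here $f(z)=\operatorname{Tr}[f_Tz]$ for $z$ acting on the first $T$ probes. Thus $\mathcal V\subset\mathfrak A^*$.

The bidual $\mathfrak M=\mathfrak A^{**}$ is a von Neumann algebra with predual $\mathfrak A^*$ [19]. For $A,A'\in\mathfrak M$ put $(AfA')(z)=f(A'zA)$. If $A$ and $A'$ are local, then $(AfA')_T=Af_TA'$ for large $T$. We need two standard facts.

**(W1)** For each $A\in\mathfrak M$ there is a bounded net of local $A_i$ such that $fA_i\to fA$ and $fA_i^\dagger\to fA^\dagger$ in norm for every $f\in\mathfrak A^*$.

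This follows from the Kaplansky density theorem in the strong\* topology and the Cauchy–Schwarz inequality.

**(W2)** Let $g\ge0$ have support projection $s\in\mathfrak M$. The norm closure of $\{Ag:A\text{ local}\}$ is $\{fs:f\in\mathfrak A^*\}$. In particular, it contains every $f$ with $0\le f\le Cg$.

Indeed, $Ag=(Ag)s$. If $z\in\mathfrak M$ annihilates every $Ag$, then $g(zz^\dagger)=0$ by weak\* density. Hence $sz=0$, and $z$ annihilates every $fs$. The Hahn–Banach theorem gives the claim.

For $z$ acting on the first $n$ probes, define an operator on $T$ probes by

$$f_T[z]=\operatorname{Tr}_{T+1,\dots,T+n}\big[f_{T+n}(1\otimes z)\big].$$

Thus $z$ is evaluated just after time $T$. We have $f_T[1]=f_T$ and $\|f_T[z]\|_1\le\|f\|\,\|z\|_\infty$. For local $A,A'$ and large $T$, we also have $(AfA')_T[z]=Af_T[z]A'$. For $f\in\mathcal V$,

$$\langle u|f_T[z]|v\rangle=(D_{uv}f)(z). \tag{8}$$

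Since $\mathcal V$ is finite-dimensional, every linear functional on it is evaluation at a local operator.

Say that $z$ *annihilates* $R_j$ if $g(z)=0$ for all $g\in R_j$. Put

$$L_j=\{f\in\mathfrak A^*:\ \|f_T[z]\|_1\to0\text{ for every local }z\text{ that annihilates }R_j\}.$$

This is a closed subspace, stable under left and right multiplication by local operators. By (W1), it is stable under right multiplication by $\mathfrak M$.

**Step 1: $[\rho]$ lies in the closure of $L_1+\dots+L_m$.**

Let $\pi$ be a stationary state of maximal support, and let $P$ project onto that support. Write $1_n\otimes g$ for the functional that is the trace on the first $n$ probes and $g$ on the rest.

By (8), $1_n\otimes\omega_j\in L_j$. Since $[\pi]$ is a convex combination of the $\omega_j$, (W2) shows that the closure of $\sum_jL_j$ contains every positive functional dominated by a multiple of $1_n\otimes[\pi]$.

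The range of $P$ is invariant, so $\operatorname{Tr}[P\mathcal E^n\rho]$ is nondecreasing in $n$. Its Cesàro limit is $\operatorname{Tr}[P\mathcal E_\infty\rho]=1$, so it tends to $1$.

Let $\Omega_n$ be the joint state of the first $n$ probes and the system, and put $\Omega_n'=(1\otimes P)\Omega_n(1\otimes P)$. Then

$$\|\Omega_n-\Omega_n'\|_1\to0,\qquad 0\le\Omega_n'\le C\,1\otimes\pi .$$

Continuing the evolution and discarding the system is a positive contraction into $\mathfrak A^*$. It sends $\Omega_n$ to $[\rho]$, and it sends $\Omega_n'$ to a positive functional dominated by $C\,1_n\otimes[\pi]$. This proves Step 1.

**Step 2: an identity for the two outputs.**

Fix $j$. The space $\mathcal U\cap\operatorname{Mat}(R_j)$ is invariant under $\mathcal T$ and, by (d), does not contain $W_j$. By (3), $\chi_j$ vanishes on it. Therefore $\chi_j$ extends to a linear functional $\chi$ on $\operatorname{Mat}(\mathcal V)$ that vanishes on $\mathcal U$.

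Rescale $\chi$ so that $\chi(|f\rangle\langle f|)\ge|f(1)|^2$ on $R_j$. Then, for all $f,g\in\mathcal V$,

$$\chi(|f\rangle\langle g|)=\sum_\alpha f(z_\alpha)\overline{g(z_\alpha)}+\sum_\beta f(z'_\beta)\overline{g(z''_\beta)}.$$

Here the sums are finite, all operators are local, one $z_\alpha$ equals $1$, and for each $\beta$ at least one of $z'_\beta,z''_\beta$ annihilates $R_j$. The first sum represents $\chi$ on $R_j$. The second represents the remainder, which vanishes on $\operatorname{Mat}(R_j)$.

For arbitrary $f,g\in\mathfrak A^*$ define

$$J_T(f,g)=\sum_\alpha f_T[z_\alpha]\,g_T[z_\alpha]^\dagger+\sum_\beta f_T[z'_\beta]\,g_T[z''_\beta]^\dagger,$$

and

$$q(f,g)=\limsup_{T\to\infty}N(J_T(f,g)).$$

For $f,g\in\mathcal V$, equation (8) gives $\langle u|J_T(f,g)|v\rangle=\chi(\Psi_{uv}|f\rangle\langle g|)$. Since $\chi$ vanishes on $\mathcal U$,

$$J_T([\rho],[\sigma])=0\qquad\text{for all }T. \tag{9}$$

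**Step 3: the supports are orthogonal.**

The function $q$ is subadditive in each argument, and $q(f,g)\le C(\|f\|\,\|g\|)^{1/2}$. So it is norm continuous. For local $A,A'$ and large $T$,

$$J_T(Af,A'g)=A\,J_T(f,g)\,A'^\dagger,\qquad J_T(fA,g)=J_T(f,gA^\dagger).$$

Let $s_\rho,s_\sigma\in\mathfrak M$ be the supports of $[\rho]$ and $[\sigma]$. The first identity, together with (9) and (W2), gives

$$q(fs_\rho,\,gs_\sigma)=0\qquad\text{for all }f,g\in\mathfrak A^*. \tag{10}$$

The second identity and (W1) give

$$q(fA,g)=q(f,gA^\dagger)\qquad\text{for all }A\in\mathfrak M. \tag{11}$$

Take $f\in L_j$ and put $h=fs_\rho s_\sigma$, which also lies in $L_j$. By (11) and (10),

$$q(h,h)=q(fs_\rho,\,hs_\sigma)=0 .$$

Because $h\in L_j$, Hölder's inequality shows that $N$ of each $\beta$-term of $J_T(h,h)$ tends to zero. The sum of the $\alpha$-terms is at least $h_Th_T^\dagger$. Thus $q(h,h)\ge\|h\|$, and so $h=0$.

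We have shown that $fs_\rho s_\sigma=0$ for every $f\in L_j$ and every $j$. By Step 1, this also holds for $f=[\rho]$. Since $[\rho]s_\rho=[\rho]$, we get $[\rho](s_\sigma)=0$, whereas $[\sigma](s_\sigma)=1$. Hence $\|[\rho]-[\sigma]\|=2$, which means $p_T\to0$.

### B.4 (a) is equivalent to (b)

Clearly (b) implies (a). Assume (a). Choose a basis $Q_s=\Psi_{u_sv_s}(|\rho\rangle\langle\sigma|)$ of $\mathcal U$, with $Q_1=|\rho\rangle\langle\sigma|$. Define operators $C^T_{st}$ on $T$ probes by

$$\sum_{u,v\in O^T}|u\rangle\langle v|\otimes\Psi_{uv}(Q_s)=\sum_tC^T_{st}\otimes Q_t .$$

Then $C^{T+T'}_{st}=\sum_{t'}C^T_{st'}\otimes C^{T'}_{t't}$. Hence

$$\kappa_T=\max_s\sum_tN(C^T_{st})$$

satisfies $\kappa_{T+T'}\le\kappa_T\kappa_{T'}$.

Each coordinate functional on $\mathcal U$ is a finite sum of forms $|f\rangle\langle g|\mapsto f(z)\overline{g(z')}$. By (8), $C^T_{st}$ is therefore a fixed finite sum of blocks of operators $\rho_{T'}[z]\,\sigma_{T'}[z']^\dagger$, where $T'=T+|u_s|$.

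If $0\le z\le1$, then $0\le\rho_{T'}[z]\le\rho_{T'}$. By linearity, for any fixed local $z$ we can write $\rho_{T'}[z]=\rho_{T'}^{1/2}A\rho_{T'}^{1/2}$, with $\|A\|_\infty$ bounded independently of $T'$. The same holds for $\sigma$. Hölder's inequality now gives

$$N\big(\rho_{T'}[z]\,\sigma_{T'}[z']^\dagger\big)\le CF_{T'}^{1/2}\longrightarrow0 .$$

So $\kappa_T\to0$, and submultiplicativity makes the decay exponential.

Finally, $\rho_T\sigma_T=\sum_tB_0(Q_t)\,C^T_{1t}$ by (2). Equations (1) and (6) give $2p_T\le N(\rho_T\sigma_T)\le C\kappa_T$. ∎

## Appendix C. Proof of Theorem 2

There is one sector, so we drop the index $j$. Now $ef=f_0[\pi]$ on all of $\mathcal V$. As in Appendix A, every nonzero invariant subspace therefore contains $R$.

**Growth rates.** Every state $\tau$ satisfies $\tau\le C\pi$. So $0\le\tau_T[z]\le C\pi_T$ whenever $0\le z\le1$. By linearity, for $f\in\mathcal V$ and local $z$,

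$$\|f_T[z]\|_2\le C_{f,z}\,\|\pi_T\|_2 . \tag{12}$$

By (2), $\operatorname{Tr}B_T(Q)=B_0(\mathcal T^TQ)$, and so $\operatorname{Tr}B_T(W)=\lambda^T$. The inequality $|\pi\rangle\langle\pi|\le CW$ gives $\operatorname{Tr}\pi_T^2\le C\lambda^T$, and (12) gives $\lambda^T\le C\operatorname{Tr}\pi_T^2$. It therefore suffices to consider

$$a_T=\lambda^{-T}\operatorname{Tr}[\rho_T\sigma_T]\ge0 .$$

By (8), the matrix entries of $\mathcal T^T(|f\rangle\langle g|)$ have the form $\operatorname{Tr}\big[f_T[z]\,g_T[z']^\dagger\big]$. By (12), the powers of $\mathcal T/\lambda$ are bounded on all of $\operatorname{Mat}(\mathcal V)$.

Let $\mathcal P$ be their Cesàro limit, and put $\chi=B_0\circ\mathcal P$. This form is positive semidefinite and satisfies $\chi\circ\mathcal T=\lambda\chi$, so its null space is invariant. Since $\chi(W)=1$, the null space does not contain $R$, and hence is zero. Thus $\chi$ is an inner product.

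**Suppose that $a_T\to0$.** For $u,v\in O^n$, the number $\chi(\Psi_{uv}|\rho\rangle\langle\sigma|)$ is the Cesàro limit of

$$\lambda^{-T}\operatorname{Tr}[A\rho_{n+T}\sigma_{n+T}],\qquad A=|v\rangle\langle u|\otimes1 .$$

With $T'=n+T$, the Cauchy–Schwarz inequality gives

$$|\operatorname{Tr}[A\rho_{T'}\sigma_{T'}]|^2\le\operatorname{Tr}[\rho_{T'}\sigma_{T'}]\;\operatorname{Tr}[\sigma_{T'}A\rho_{T'}A^\dagger]\le\operatorname{Tr}[\rho_{T'}\sigma_{T'}]\;\|\rho_{T'}\|_2\|\sigma_{T'}\|_2=o(\lambda^{2T}).$$

So $\chi$ vanishes on $\mathcal U$, and Theorem 1(c) holds.

**Suppose that the pair is perfectly readable.** Put

$$Q=\mathcal P\big(|\rho\rangle\langle\sigma|+|\sigma\rangle\langle\rho|\big)\in\mathcal U+\mathcal U^\dagger .$$

In a $\chi$-orthonormal basis, $\mathcal T/\lambda$ is a trace-preserving completely positive map, and $Q$ is a Hermitian fixed point. The positive and negative parts of $Q$ are then fixed points too, so their ranges are invariant subspaces. These ranges are orthogonal and cannot both contain $R$. Hence $Q$ is semidefinite, and Appendix B.2 shows that $Q=0$. Thus $a_T$ has Cesàro mean zero.

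Since $\mathcal T/\lambda$ has bounded powers, $a_T=b_T+o(1)$, where $b_T$ is a finite sum of terms $c\zeta^T$ with $|\zeta|=1$. By recurrence, each value of $b_T$ is a limit point of the sequence $(a_T)$, so $b_T\ge0$. A nonnegative almost periodic sequence of mean zero vanishes. Therefore $a_T\to0$. ∎

## Appendix D. Labels and sectors for records

### D.1 Proof of Theorem 3

Let $\Pr_\tau$ be the law of the infinite record. A pair is perfectly readable exactly when its two laws are mutually singular.

Each measurable set $\mathsf A$ of infinite records has an effect $E(\mathsf A)$ with $\Pr_\tau(\mathsf A)=\operatorname{Tr}[\tau E(\mathsf A)]$. This effect lies in $\mathcal O$, because a Hermitian $\tau$ orthogonal to $\mathcal O$ defines the zero measure.

**Existence of a universal label.** Each perfectly readable pair defines a quadratic form $G\mapsto\operatorname{Tr}[\rho G]\operatorname{Tr}[\sigma G]$ on $\mathcal O$. Choose pairs $(\rho_{i,0},\rho_{i,1})$, for $1\le i\le n$ with $n\le d^4$, whose forms span all of these. The common zero set $\mathcal Z$ of all the forms is then the union, over $\ell\in\mathcal L=\{0,1\}^n$, of the subspaces

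$$S_\ell=\{G\in\mathcal O:\ \operatorname{Tr}[\rho_{i,1-\ell_i}G]=0\text{ for all }i\}.$$

Conditioning on the first outcome preserves mutual singularity. So if $(\rho,\sigma)$ is perfectly readable, then so is the normalized pair $(\mathcal E_a\rho,\mathcal E_a\sigma)$, unless one member is zero. Hence $\mathcal E_a^*\mathcal Z\subset\mathcal Z$.

A real vector space contained in a finite union of subspaces lies in one of them. We can therefore choose $\delta$ with $\mathcal E_a^*S_{\ell'}\subset S_{\delta(a,\ell')}$.

For each $i$, choose a function of the infinite record that equals $s$ almost surely under $\rho_{i,s}$, for $s=0,1$. Together, these $n$ decisions define a POVM with $G_\ell\in S_\ell$.

The POVMs with $G_\ell\in S_\ell$ for all $\ell$ thus form a nonempty compact convex set. The right side of (4) maps this set affinely into itself, so it has a fixed point. This is a readable label. All its effects lie in $\mathcal Z$, so it separates every perfectly readable pair.

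**Sufficiency.** Let a readable label separate $\rho$ and $\sigma$. Since $G_\ell\in\mathcal O$, the formula

$$\chi(|\tau\rangle\langle\tau'|)=\sum_\ell\operatorname{Tr}[\tau G_\ell]\,\overline{\operatorname{Tr}[\tau'G_\ell]}$$

defines a positive semidefinite form on $\mathcal V$.

By (4), each $\mathcal E_w^*(G_\ell)$ is positive and bounded above by a single effect of the label. Hence $\chi$ vanishes on $\mathcal U$. Since $\sum_\ell G_\ell=1$, we have $\chi(|\omega_j\rangle\langle\omega_j|)>0$, and so $\chi(W_j)>0$. Theorem 1(d) follows. ∎

### D.2 Proof of Theorem 4

**(i) implies (ii).** Take the universal label of Theorem 3, and put $\Gamma=\sum_\ell G_\ell\otimes G_\ell$. For vectors, write $\psi\bowtie\psi'$ if $\Gamma(\psi\otimes\psi')=0$. Equivalently, for each $\ell$, either $G_\ell\psi=0$ or $G_\ell\psi'=0$.

If $K$ is a Kraus operator of $\mathcal E_a$, then $K^\dagger G_\ell K\le G_{\delta(a,\ell)}$ by (4). Thus $\psi\bowtie\psi'$ implies $K\psi\bowtie K\psi'$. Consequently $\Gamma$ annihilates $(K\otimes K)^n(\psi\otimes\psi')$ for all $n\ge0$.

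By the half-plane condition, $K=e^L$, where the imaginary parts of the eigenvalues of $L$ lie in an open interval of length $\pi$. The spectrum of $L\otimes1+1\otimes L$ then lies in an open horizontal strip of width $2\pi$, on which the exponential is injective. By the holomorphic functional calculus, $L\otimes1+1\otimes L$ is a polynomial in $K\otimes K$. The same is then true of $e^{tL}\otimes e^{tL}$. Hence

$$\psi\bowtie\psi'\quad\Longrightarrow\quad e^{tL}\psi\bowtie e^{tL}\psi'\qquad\text{for all real }t.$$

Let $\psi$ and $\psi'$ lie in the supports of $\rho$ and $\sigma$. By (i), $\psi\bowtie\psi'$. Let $A=K_1\cdots K_n$ and $A'=K_{n+1}\cdots K_{n+n'}$ be products of Kraus operators, with $K_i=e^{L_i}$ as above. Put

$$g(t)=e^{t_1L_1}\cdots e^{t_{n+n'}L_{n+n'}},\qquad t\in\mathbb R^{n+n'}.$$

Then $g(t)\psi\bowtie g(t)\psi'$ for all $t$. For each $\ell$, the product of the real-analytic functions $\|G_\ell g(t)\psi\|^2$ and $\|G_\ell g(t)\psi'\|^2$ vanishes identically, so one of them does. Both $A$ and $A'$ are values of $g$. Therefore $A\psi\bowtie A'\psi'$.

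It follows that $\Gamma$ annihilates $\mathcal H_\rho\otimes\mathcal H_\sigma$. The label separates any two states on these subspaces, and Theorem 3 gives (ii).

**(ii) implies (iii).** Two states with the same record law are not perfectly readable.

**(iii) implies (i).** This also follows from [8]; we derive it from Theorem 1. If (i) fails, then some $W_j$ lies in $\mathcal U$. Every matrix in $\mathcal U$ has its range among the outputs of operators on $\mathcal H_\rho$. The range of $W_j$ is $R_j$, so $\omega_j=[\tau]$ for some operator $\tau$ on $\mathcal H_\rho$.

Applying $e$ expresses $\omega_j$ as a linear combination of outputs of extreme stationary states on $\mathcal H_\rho$. By the linear independence in Lemma 1, $\omega_j$ is one of those outputs. Since $W_j$ is Hermitian, the same argument applies to $\mathcal H_\sigma$. This contradicts (iii).

Finally, perfectly readable states are orthogonal, so (ii) gives $\mathcal H_\rho\perp\mathcal H_\sigma$. Each of these invariant subspaces carries a stationary state. Hence the eigenvalue $1$ of $\mathcal E$ is degenerate. ∎

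## Appendix E. Proof of Theorem 5

We use standard polynomial-time algorithms for rational linear algebra, polynomial factorization, root isolation, and arithmetic and comparison in number fields [20, 21]. Each field below has polynomial degree and is obtained by a bounded number of extensions, so all descriptions have polynomial length.

**1. Compute $\mathcal V$ and $\mathcal U$.** Start from the functional $\operatorname{Tr}$. Repeatedly compose with the maps $\mathcal E_{ab}$, keeping a new functional only if it is independent of those already kept. This gives $r$ functionals $\tau\mapsto\operatorname{Tr}\mathcal E_{u_sv_s}(\tau)$, with $|u_s|<r$, which are coordinates on $\mathcal V$.

Compute the $D_{ab}$ in these coordinates. The same procedure gives a basis $(Q_s)$ of $\mathcal U$, whose elements have the form $\Psi_{uv}(|\rho\rangle\langle\sigma|)$ with $|u|<r^2$. These short products have polynomial bit length.

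The map $e$ is the projection onto the kernel of $\sum_aD_{aa}-1$ along its range. It too is computed over $\mathbb Q(i)$.

**2. Separate the sectors.** For an integer $t$, consider the map

$$\sum_{s=1}^rt^s\,eD_{u_sv_s}$$

on $e\mathcal V$. By (5), $\omega_j$ is an eigenvector. Its eigenvalue is a polynomial in $t$ whose coefficients are the coordinates of $\omega_j$. These $m\le r$ polynomials are distinct and have degree at most $r$. So some $t\in\{1,\dots,r^3\}$ gives a simple spectrum. Find such a $t$, and let $\theta_1,\dots,\theta_m$ be the eigenvalues.

**3. Test each sector separately.** The field $\mathbb Q(i,\theta_j,\bar\theta_j)$ has degree at most $2r^2$. In it, compute the eigenvector $\omega_j$, a basis of $R_j$, and the matrix of $\mathcal T$ on $\operatorname{Mat}(R_j)$.

The largest real eigenvalue of this matrix is $\lambda_j$. Adjoining it gives a field of degree at most $2r^4$. Solve

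$$\mathcal TW_j=\lambda_jW_j,\qquad B_0(W_j)=1$$

in $\operatorname{Mat}(R_j)$, and test whether $W_j\in\mathcal U$. By Theorem 1, the pair is perfectly readable exactly when all $m$ tests fail.

**4. Compute the error floor.** Suppose that $W_j=\sum_sc_sQ_s$. Write $W_j=\sum_i|f^{(i)}\rangle\langle f^{(i)}|$, so that $\sum_i|f^{(i)}_0|^2=B_0(W_j)=1$. Put

$$f=\sum_i\overline{f^{(i)}_0}\,f^{(i)}.$$

Then $f_0=1$, so $\|f\|\ge1$. The Cauchy–Schwarz inequality gives $W_j\ge|f\rangle\langle f|$. By (7) and (1),

$$p_T\ \ge\ \frac14\Big(\sum_s|c_s|^{1/2}\Big)^{-4}\qquad\text{for all }T.$$

The $c_s$ are algebraic numbers with descriptions of polynomial length. We can therefore compute a rational upper bound of size at most $2^{\operatorname{poly}(n)}$ on their moduli. This yields $\varepsilon$, and (1) gives $I_T\le1-2\varepsilon$. ∎
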